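# Turning Any Clustering Algorithm into a Confidence Set for Groups of Exchangeable Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** We convert an arbitrary clustering algorithm into a joint confidence set for group membership. The algorithm is rerun after deleting each time period with probability $1/m$, where $m$ is any power of two. The set has finite-sample coverage if periods are independent, units are exchangeable within groups, and the number of groups has a known upper bound. No condition on separation, moments or the accuracy of the algorithm is needed. Suppose further that the bound on the number of groups is attained, that a rerun misclassifies at most $k$ units with probability tending to one, and that groups are large relative to $mk$. Then, with probability tending to one, the set is a ball of radius at most $8mk$, and for $k=0$ it contains only the true partition. As a consequence, exact recovery can be certified in polynomial time at its sharp threshold, both in balanced Gaussian panels whose time-varying group differences are spread over many periods and in stochastic block models. The proof rests on a new jackknife inequality for statistics with values in an arbitrary finite metric space.

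## 1 Introduction

Grouped panel models describe heterogeneity by a latent partition of the $N$ units, which is estimated from $T$ periods by a clustering algorithm (Bonhomme and Manresa 2015; Su, Shi and Phillips 2016). In Gaussian models, the separation that an algorithm needs to recover the partition is known down to the leading constant (Chen and Yang 2021; Ndaoud 2022). Such results do not tell a researcher whether a given estimate is correct, because the separation is not observed.

Dzemski and Okui (2024) address this problem with a joint confidence set for all group memberships. Their coverage result assumes that the group-specific coefficients are estimated at a rate faster than $(T\log N)^{-1/2}$. The results that they use to justify this rate require misclassification to be absent or rare. With time-varying coefficients they need at least $T\log N/N\to0$. They do not bound the size of their set. This leaves a basic question open: how much more data does it take to know that a clustering is correct than to obtain a correct clustering?

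We show that an arbitrarily small share of the periods suffices, in the following sense. Assume that periods are independent and that units in the same group are exchangeable. Take any algorithm, delete each period with probability $1/m$, and rerun it a number of times that does not depend on $N$ or $T$. Let $\hat r$ be the largest number of units on which a rerun disagrees with the first run. Our confidence set is the ball of radius $4m\hat r$ around the first run, subject to a check on the number and sizes of the estimated groups.

This set covers the true partition in every finite sample, however poorly the algorithm performs (Theorem 1). If the number of groups is correctly specified and groups are not too small, its radius is at most $8m$ times any high-probability bound on the error of a rerun (Theorem 2). The researcher need not know this bound. Thus guarantees for clustering algorithms become guarantees for confidence sets. In nonparametric regression, by contrast, uniformly valid confidence sets cannot in general adapt to the estimation error (Li 1989).

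Because $m$ can be large, the conversion preserves sharp constants. For Gaussian panels with time-varying group effects, groups of nearly equal size and no dominant period, our set is a singleton above the sharp threshold for exact recovery. This holds for every ratio of $T$ to $N$. If the separation diverges and $T=O(N)$, the radius attains the optimal exponent up to a factor arbitrarily close to one (Theorem 7). Normality enters only the analysis of size.

The main tool is Theorem 3. It states that, with high probability, every ball that captures almost all reruns has a center that is nearly invariant under the symmetries of the data distribution. There are exponentially many candidate partitions, but no correction for multiplicity appears.

Resampling features to assess a clustering goes back at least to Felsenstein (1985); see also Suzuki and Shimodaira (2006). The usual justifications are asymptotic and treat one cluster at a time. Stability under resampling of *units* is known not to imply correctness (Ben-David, von Luxburg and Pál 2006). Hur, Nath and Allen (2026) give conformal sets for a single cluster label, with a coverage bound that depends on the consistency and stability of the algorithm. Nishi and Okui (2026) use the sets of Dzemski and Okui for inference on unit-specific coefficients. Meilă and Zhang (2021) certify closeness to the minimizer of a clustering loss. For networks, Kleijn and van Waaij (2021) derive confidence sets from posteriors in a two-community model, and Gokavarapu et al. (2026) bound the error of spectral clustering given bounds on population quantities. We know of no earlier confidence set that is valid for every algorithm and adapts to its error.

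Our argument builds on several older ideas. Hartigan (1969) combined subsampling with symmetry to obtain finite-sample intervals for a location parameter. Meinshausen and Bühlmann (2010) combined it with exchangeability for variable selection. Flipping the erased coordinates of a sign vector is a device of O'Donnell and Wright (2012). The zero-radius case of our Lemma 1 can also be deduced from reverse hypercontractivity (Borell 1982; Mossel et al. 2006), and the comparison of diagonals with short steps in a cube is in the spirit of Enflo (1969). What is new is an inequality for small deletion probabilities, data-dependent radii and general metrics, and the reduction of inference to estimation that it yields.

Section 2 describes the model and Section 3 the confidence set. Section 4 states the main results. Section 5 treats serial dependence, units that are not exchangeable, and networks. Section 6 derives the sharp thresholds, and Section 7 concludes. All proofs are in the Appendix.

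## 2 Model

We observe $Z_{it}$ for units $i=1,\dots,N$ and periods $t=1,\dots,T$. The observations take values in any measurable space and may include outcomes and covariates. Write $Z_t=(Z_{1t},\dots,Z_{Nt})$ for the cross section in period $t$, $Z_S=(Z_t)_{t\in S}$ for a set $S$ of periods, and $Z$ for the whole panel.

The true groups form an unknown, nonrandom partition $\pi^0$ of the units. Permutations act on data and on partitions by renaming units. Let $\Gamma$ be the set of permutations that map every true group onto itself.

The distance $d(\pi,\pi')$ is the smallest number of units that must be removed for two partitions to agree on the remaining units. Equivalently, it is the number of differently classified units under the best matching of labels. It is a metric, and renaming units does not change it.

An *algorithm* $\mathcal A$ is a measurable, possibly randomized, map from $S$ and $Z_S$ to a partition $\mathcal A(Z_S)$. It may not use periods outside $S$, even for tuning or starting values. We always present the units to the algorithm in a fresh, uniformly random order. This ensures that, for fixed data $z$ and every permutation $\gamma$,
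$$
\mathcal A(\gamma z_S)\overset{d}{=}\gamma\,\mathcal A(z_S).\tag{1}
$$
Random ordering preserves any error guarantee that holds for all orderings of the units.

## 3 Confidence set for group membership

### 3.1 Definition

Let $G$ be an upper bound on the number of groups. Choose a level $\alpha\in(0,1)$ and $m\in\{2,4,8,\dots\}$, and set
$$
\delta=\tfrac12(\alpha/10)^{m-1},\qquad M=\lceil\delta^{-1}\log(5/\alpha)\rceil.\tag{2}
$$
Throughout, $S$ is a random set that omits each period independently with probability $1/m$.

**Step A.** Draw independent copies $S_0,\dots,S_M$ of $S$ and compute $\hat\pi_j=\mathcal A(Z_{S_j})$, with independent randomization in each run.

**Step B.** Set $\hat\pi=\hat\pi_0$ and $\hat r=\max_{1\le j\le M}d(\hat\pi_j,\hat\pi)$.

**Step C.** Report $\widehat C_\alpha=C(\hat\pi,4m\hat r)$, where
$$
C(\hat\pi,R)=\begin{cases}\{\pi:d(\pi,\hat\pi)\le R\}&\text{if $\hat\pi$ has exactly $G$ groups, each of size at least $2R+2$,}\\ \text{all partitions}&\text{otherwise.}\end{cases}
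$$

For $m=2$ and $\alpha=0.05$, the procedure uses $M=1843$ reruns and the radius is $8\hat r$. Larger values of $m$ waste less data, but $M$ grows exponentially in $m$. They serve mainly to establish sharp thresholds.

### 3.2 Motivation

Suppose that units $i$ and $j$ belong to the same group. Swapping their observations in any set of periods leaves the distribution of the panel unchanged. Swapping them in all periods makes the algorithm exchange their roles. Swapping them only in deleted periods has no effect on a rerun.

We can pass from the panel to its fully swapped version in $m$ steps, each of which swaps a share $1/m$ of the periods. Consecutive panels share a typical rerun. If the algorithm is stable on all of these panels, its output changes little along the way, so it must treat $i$ and $j$ alike. The difficulty is that we observe stability on only one panel. The proof shows that a whole path of stable but wrong panels exists as soon as such panels are not very rare.

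## 4 Validity and size of the confidence set

**Assumption 1.**

1. (Independent periods) $Z_1,\dots,Z_T$ are independent.
2. (Exchangeability within groups) $\gamma Z_t\overset d=Z_t$ for all $\gamma\in\Gamma$ and all $t$.
3. (Number of groups) $\pi^0$ has at most $G$ groups.

The distribution of $Z_t$ may change arbitrarily with $t$. Groups may be very small, very similar or identical, and no moments need exist. An example is
$$
y_{it}=x_{it}'\theta_{g_i^0,t}+u_{it},
$$
where $g_i^0$ is the group of unit $i$, periods are independent, and the pairs $(x_{it},u_{it})$ are independent draws from group-specific distributions given the common shocks of period $t$. Section 5 relaxes parts 1 and 2.

**Theorem 1 (Coverage).** *Under Assumption 1, for every algorithm and all $N$, $T$ and $G$,*
$$
P(\pi^0\in\widehat C_\alpha)\ge1-\alpha.
$$
*Under parts 1 and 2 alone, the following holds with probability at least $1-\alpha$. If every group of $\hat\pi$ has at least $8m\hat r+2$ units, then there is a set of at most $8m\hat r$ units outside of which any two units separated by $\hat\pi$ belong to different true groups.*

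The theorem remains true if $\hat\pi$ in Step B is replaced by any other estimate computed from $Z$, such as the full-sample estimate.

**Theorem 2 (Size).** *Let $k\ge0$ be an integer. Suppose that $\pi^0$ has exactly $G$ groups, each with at least $(16m+1)k+2$ units, and that $\mathcal A$ returns at most $G$ groups. Let*
$$
\eta=P\big(d(\mathcal A(Z_S),\pi^0)>k\big).
$$
*With probability at least $1-(M+1)\eta$, the set $\widehat C_\alpha$ is a ball of radius at most $8mk$. If $k=0$, then $\widehat C_\alpha=\{\pi^0\}$ with at least this probability.*

Since $M$ depends only on $\alpha$ and $m$, it suffices that $\eta\to0$, at any rate. Conversely, the center of a valid confidence ball is an estimator whose error is at most the radius with probability $1-\alpha$. Estimation and inference are therefore equivalent, up to the deletion of a share $1/m$ of the periods and a factor $8m$ in the error. For exact recovery the factor plays no role.

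Theorem 1 follows from a more general inequality. Let the algorithm take values in any finite set $\mathcal O$ on which permutations act, and let $d$ be any permutation-invariant pseudometric on $\mathcal O$. Let $\mu_Z$ be the distribution of $\mathcal A(Z_S)$ given $Z$. Call a pair $(c,r)\in\mathcal O\times[0,\infty)$ *$\delta$-supported* if
$$
\mu_Z\{o:d(o,c)>r\}\le\delta.
$$

**Theorem 3 (Jackknife inequality).** *Suppose that (1) and parts 1 and 2 of Assumption 1 hold. For every $\delta\in(0,1)$ and $m\in\{2,4,8,\dots\}$,*
$$
P\Big(\max_{\gamma\in\Gamma}d(c,\gamma c)>8mr\ \text{ for some $\delta$-supported }(c,r)\Big)\le8(2\delta)^{1/(m-1)}.
$$

The bound does not depend on $N$, $T$, the algorithm or the metric.

**Remark 1.** Theorem 3 also gives statements about individual units. Let the algorithm return a score $o_i$ on a finite grid for each unit, such as a fitted coefficient or a learned embedding. Carry out Steps A and B with $d(o,o')=\max_i\|o_i-o_i'\|$. Taking $\gamma$ to be a transposition shows that, with probability at least $1-\alpha$, all pairs whose first-run scores differ by more than $8m\hat r$ lie in different groups.

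The next result shows that two features of these theorems cannot be removed.

**Proposition 1.**

1. *For each $m$ and $\delta<1/2$, there is a model satisfying Assumption 1 in which, for the k-means algorithm, the probability in Theorem 3 is at least $2\Phi\big(\Phi^{-1}(\delta)/\sqrt{m-1}\big)-o(1)$ as $T\to\infty$. Here $\Phi$ is the standard normal distribution function.*
2. *Take any model satisfying Assumption 1 in which all $N$ units are exchangeable in periods $2,\dots,T$, and any confidence set that has coverage $1-\alpha$ whenever Assumption 1 holds. For some renaming of the units, the set contains the one-group partition with probability at least $1-\alpha$.*

The limit in part 1 equals $\delta^{(1+o(1))/(m-1)}$ as $\delta\to0$, so the exponent in Theorem 3 is sharp. In part 2, the first period may reveal $\pi^0$ without any noise. Accuracy on the full panel is therefore not enough for any procedure to certify a clustering.

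## 5 Extensions

### 5.1 Serial dependence

Let $\beta(L)$ be the supremum over $t$ of the total variation distance between the joint law of $(Z_s)_{s\le t}$ and $(Z_s)_{s>t+L}$ and the product of their laws. Divide time into $K$ consecutive blocks, separated by gaps of $L$ discarded periods. Apply Section 3 with blocks in place of periods.

**Theorem 4.** *Suppose that $\pi^0$ has at most $G$ groups and that the law of each block is invariant under $\Gamma$. Then the coverage probability is at least $1-\alpha-(K-1)\beta(L)$. Theorem 2 holds without change.*

This covers dynamic panels in which trajectories are exchangeable within groups. The gaps take up a share of at most $KL/T$ of the data. Note that $\beta(L)$ refers to the process of entire cross sections.

### 5.2 Units that are not exchangeable

Dzemski and Okui (2024) allow each unit its own error scale $\sigma_i$. An algorithm could then cluster stably on $\sigma_i$ instead of on the coefficients, so stability alone proves nothing. It does, however, remove the need for a multiplicity correction.

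Suppose that for every pair of units we have a test of the hypothesis that they belong to the same group. Let $\hat\nu$ be the largest number of disjoint pairs that $\hat\pi$ separates but for which the test does not reject. This is the size of a maximum matching and can be computed in polynomial time. Replace (2) by
$$
\delta=\tfrac14(\alpha^2/50)^{m-1},\qquad M=\lceil\delta^{-1}\log(10/\alpha)\rceil,
$$
and let $\hat R=2\hat\nu+6m\hat r$.

**Theorem 5.** *Suppose that parts 1 and 3 of Assumption 1 hold and that each pairwise test has level $\alpha/4$. Then, for every algorithm,*
$$
P\big(\pi^0\in C(\hat\pi,\hat R)\big)\ge1-\alpha.
$$
*If all $M+1$ runs are within distance $k$ of $\pi^0$, then $\hat R\le2\nu_0+(12m+2)k$. Here $\nu_0$ is the largest number of disjoint pairs from different true groups for which the test does not reject.*

The level of the tests does not involve $N$, and cross-sectional dependence is unrestricted.

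For example, let $y_{it}=\theta_{g_i^0}+\sigma_iv_{it}$, with known $\sigma_i$, standard normal $v_{it}$, and group means at least $\iota$ apart. Reject when $\sqrt T|\bar y_i-\bar y_j|>z(\sigma_i+\sigma_j)$, where $z=\Phi^{-1}(1-\alpha/16)$. By the union bound, this test has level $\alpha/4$. If it fails to reject for a pair from different groups, then one of the two units satisfies $\sigma_i(z+\sqrt T|\bar v_i|)\ge\sqrt T\iota/2$. Hence
$$
\mathbb E\,\nu_0\le2\sum_{i=1}^N\Phi\Big(z-\frac{\sqrt T\iota}{2\sigma_i}\Big).
$$
For comparison, with two groups whose known means are $\iota$ apart, assigning each unit to the nearer mean makes $\sum_i\Phi(-\sqrt T\iota/(2\sigma_i))$ errors on average.

### 5.3 Networks

Suppose that we observe an undirected graph on $N\ge3$ units. Edges are independent, with probabilities that depend only on the groups of their endpoints. In Step A, run the algorithm on graphs in which each edge is removed independently with probability $m^{-1/2}$.

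In the logarithmic-degree block model, memberships are drawn independently with fixed probabilities $p_1,\dots,p_G>0$. Edge probabilities are $Q_{gh}\log N/N$ for a fixed symmetric matrix $Q$ with positive entries. Let
$$
J=\min_{g\ne h}\max_{s\in[0,1]}\sum_{l=1}^Gp_l\big(sQ_{gl}+(1-s)Q_{hl}-Q_{gl}^sQ_{hl}^{1-s}\big).
$$
Exact recovery with probability tending to one is impossible if $J<1$ (Abbe and Sandon 2015a). If $J>1$, it is achieved by a polynomial-time algorithm that does not know $p$ or $Q$ (Abbe and Sandon 2015b, Theorem 5).

**Theorem 6.** *The network confidence set has coverage at least $1-\alpha$ for every algorithm, every partition with at most $G$ groups, and all group-level edge probabilities. In the logarithmic-degree block model with $(1-m^{-1/2})J>1$, using the algorithm of Abbe and Sandon (2015b) gives $P(\widehat C_\alpha=\{\pi^0\})\to1$.*

## 6 Application: Sharp thresholds for time-varying group effects

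Consider the grouped fixed effects model of Bonhomme and Manresa (2015) without covariates,
$$
y_{it}=\theta_{g_i^0,t}+v_{it},\qquad v_{it}\text{ independent }N(0,1).\tag{3}
$$
There are exactly $G\ge2$ groups, with $G$ fixed. Let $\theta_g=(\theta_{g,1},\dots,\theta_{g,T})'$, and define
$$
\Delta=\min_{g\ne h}\|\theta_g-\theta_h\|,\qquad\bar\Delta^2(T)=4\Big(1+\sqrt{1+\frac{GT}{N\log N}}\Big)\log N.
$$
We let $N\to\infty$ and assume that no single period dominates the difference between two groups:
$$
\max_{g\ne h}\max_{t}\frac{(\theta_{g,t}-\theta_{h,t})^2}{\|\theta_g-\theta_h\|^2}\to0.\tag{4}
$$
For time-invariant effects, (4) says only that $T\to\infty$. Proposition 1 shows that some condition of this kind is needed.

**Theorem 7.** *Suppose that (3) and (4) hold. Fix $\alpha,\varepsilon\in(0,1)$ and a power of two $m>1+1/\varepsilon$.*

1. *Suppose that the groups have sizes $(1+o(1))N/G$ and that $\Delta^2\ge(1+\varepsilon)\bar\Delta^2(T)$. If $\mathcal A$ is the semidefinite relaxation of k-means, then $P(\widehat C_\alpha=\{\pi^0\})\to1$.*
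2. *Suppose that the group shares are bounded away from zero, $T=O(N)$ and $\Delta\to\infty$. If $\mathcal A$ is spectral clustering, then with probability tending to one $\widehat C_\alpha$ is a ball of radius at most $N\exp\{-(1-\varepsilon)\Delta^2/8\}$.*
3. *Suppose that $G=2$ and $N\Phi(-\Delta/2)\to\infty$, and draw the memberships independently and uniformly. Any confidence set with coverage $1-\alpha$ for all membership vectors has diameter greater than $\frac12N\Phi(-\Delta/2)$ with probability at least $1-\alpha-o(1)$. This holds even if the set uses the true $\theta_g$.*

The constant in part 1 is optimal. Chen and Yang (2021, Theorem 2.3) show that, at squared separation $(1-\varepsilon)\bar\Delta^2(T)$ and nearly equal group sizes, the worst-case probability of exact recovery tends to zero for every estimator. Condition (4) does not make recovery easier when $T\to\infty$. A common uniformly random rotation of the series preserves $\Delta$ and the error distribution, and it makes the ratio in (4) of order $\log T/T$ in probability.

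Since $\Phi(-\Delta/2)=\exp\{-(1+o(1))\Delta^2/8\}$, part 3 shows that the constant $1/8$ in part 2 cannot be improved. To first order, then, it costs nothing to require coverage under all of Assumption 1 instead of only in the Gaussian model.

## 7 Conclusion

With independent periods and exchangeability within groups, inference on the partition reduces to its estimation from a slightly shorter panel. The reduction applies to every algorithm, multiplies its running time by a constant, and preserves the sharp thresholds studied here.

Our ball bounds the number of misclassified units. When its radius is positive, it does not say which units they are. Remark 1 gives unit-level statements, but we have not shown that they have optimal size. Whether unit-wise sets like those of Dzemski and Okui (2024) can be obtained from an arbitrary algorithm without first-order loss remains open.

## A Proofs of main results

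### A.1 Notation

An *involution* is a map whose square is the identity. A *split pair* of $\pi$ consists of two units that are in the same true group but in different groups of $\pi$. Let $\nu(\pi)$ be the largest number of disjoint split pairs. Removing the $2\nu(\pi)$ units of a largest family leaves no split pair.

In all events about supported pairs $(c,r)$, the radius can be restricted to the finitely many values of $d$. These events are therefore measurable.

### A.2 Proofs

**Proof of Theorem 3.** Let $b=2(2\delta)^{1/(m-1)}$. For an involution $\tau\in\Gamma$, let $E_\tau$ be the set of panels for which some $\delta$-supported $(c,r)$ satisfies $d(c,\tau c)>2mr$. We first show that
$$
P(Z\in E_\tau)\le b.\tag{5}
$$

Fix a panel $z$. For $x\in\{-1,1\}^T$, let $z^x_t=z_t$ if $x_t=1$, and let $z_t^x=\tau z_t$ otherwise. Let $\mu_{x,D}$ be the law of the algorithm's output on $z^x$ after the periods in $D$ are deleted. This law does not depend on $(x_t)_{t\in D}$. Moreover, $z^{-x}=\tau z^x$, so (1) gives the symmetry required in Lemma 1. By that lemma, the fraction of $x$ with $z^x\in E_\tau$ is at most $b$. Assumption 1 implies $Z^x\overset d=Z$ for every $x$. Taking expectations gives (5).

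Every $\gamma\in\Gamma$ is a product $\tau_1\tau_2$ of two involutions in $\Gamma$. Indeed, each cycle of $\gamma$ lies within a true group, and a cyclic rotation is a product of two reflections. Fix one such factorization for each $\gamma$. Let $\Lambda$ be the random set of $\gamma\in\Gamma$ for which $Z\notin E_{\tau_1}\cup E_{\tau_2}$. For $\gamma\in\Lambda$ and every supported $(c,r)$, invariance of $d$ gives
$$
d(c,\gamma c)\le d(c,\tau_1c)+d(c,\tau_2c)\le4mr.
$$

By (5), $\mathbb E[1-|\Lambda|/|\Gamma|]\le2b$. By Markov's inequality, $|\Lambda|>|\Gamma|/2$ with probability at least $1-4b$. On this event, $\Lambda$ and $\gamma\Lambda$ intersect for every $\gamma\in\Gamma$. Thus $\gamma\gamma_1=\gamma_2$ for some $\gamma_1,\gamma_2\in\Lambda$, and
$$
d(c,\gamma c)\le d(c,\gamma_2c)+d(\gamma\gamma_1c,\gamma c)\le8mr.\qquad\square
$$

**Proof of Theorem 1.** Condition on $Z$ and $\hat\pi$, and let $r_0$ be the smallest radius for which $(\hat\pi,r_0)$ is $\delta$-supported. Minimality implies $\mu_Z\{o:d(o,\hat\pi)\ge r_0\}>\delta$. The reruns are independent draws from $\mu_Z$, so
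$$
P\big((\hat\pi,\hat r)\text{ is not $\delta$-supported}\big)=P(\hat r<r_0)\le e^{-M\delta}.\tag{6}
$$
By (2), this is at most $\alpha/5$, and the bound in Theorem 3 equals $4\alpha/5$. With probability at least $1-\alpha$, we therefore have $d(\hat\pi,\gamma\hat\pi)\le8m\hat r$ for all $\gamma\in\Gamma$.

On this event, suppose that all groups of $\hat\pi$ have at least $8m\hat r+2$ units. Lemma 2(a) gives $\nu(\hat\pi)\le4m\hat r$, which proves the second claim. If $\hat\pi$ also has exactly $G$ groups, Lemma 2(b) gives $d(\hat\pi,\pi^0)\le4m\hat r$. If the check in Step C fails, coverage is trivial. $\square$

**Proof of Theorem 2.** With probability at least $1-(M+1)\eta$, all runs are within distance $k$ of $\pi^0$. Then $\hat r\le2k$ and $4m\hat r\le8mk$. The partitions $\hat\pi$ and $\pi^0$ agree after at most $k$ units are removed. Hence $\hat\pi$ has $G$ groups with at least $16mk+2$ units each, and by assumption it has no others. The check in Step C is passed. For $k=0$ we also have $\hat\pi=\pi^0$. $\square$

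**Proof of Proposition 1.** For part 1, let the true groups be $\{1,2\}$ and $\{3,4\}$. Set $y_{1t}=-y_{2t}=a_t$ and $y_{3t}=-y_{4t}=b_t$, where all $a_t$ and $b_t$ are independent uniform signs. Let $W_S=\sum_{t\in S}a_tb_t$ and $W=\sum_{t=1}^Ta_tb_t$.

The k-means criterion equals $2|S|-2W_S$ for the partition $13|24$ and $2|S|+2W_S$ for $14|23$. It is at least $8|S|/3$ for every other partition into at most two groups. So k-means returns $13|24$ if $W_S>0$ and $14|23$ if $W_S<0$. Neither partition is invariant under swapping units 1 and 2.

Given the data, $W_S$ has mean $(1-1/m)W$ and variance $T(m-1)/m^2$. By the Berry–Esseen theorem, the conditional probabilities of $W_S>0$ and $W_S<0$ are
$$
\Phi\big(\pm\sqrt{m-1}\,W/\sqrt T\big)+O(T^{-1/2}),
$$
uniformly in the data. Since $W/\sqrt T$ is asymptotically standard normal, the probability that one of the two partitions is $\delta$-supported with radius zero tends to $2\Phi(\Phi^{-1}(\delta)/\sqrt{m-1})$.

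For part 2, rename the units by an independent, uniformly random permutation. This leaves the law of $Z_2,\dots,Z_T$ unchanged, conditionally on the permutation and on $Z_1$. The renamed panel therefore has independent, fully exchangeable cross sections. It satisfies Assumption 1 with the one-group partition, which must be covered with probability at least $1-\alpha$. This probability is an average over the $N!$ renamings, so at least one renaming attains it. $\square$

**Proof of Theorem 4.** We use the standard blocking argument (Yu 1994). Decoupling one block at a time shows that the joint law of the blocks is within total variation distance $(K-1)\beta(L)$ of the product of their laws. Theorem 1 applies under the product law. The proof of Theorem 2 does not use Assumption 1. $\square$

**Proof of Theorem 5.** Let $\pi^*$ be the nonrandom partition from Lemma 3, in which now $b=\alpha^2/25$. Put $s=2m\hat r$. By Lemma 3 and (6), we have $d(\hat\pi,\pi^*)\le s$ except with probability $2\alpha/5+\alpha/10=\alpha/2$. Removing $s$ units destroys at most $s$ pairs in a disjoint family, so on this event
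$$
\nu(\hat\pi)\le\nu(\pi^*)+s.
$$

The next step extends the intersection–union principle (Berger 1982). Fix a nonrandom family of $\nu(\pi^*)$ disjoint split pairs of $\pi^*$. The null hypothesis holds for each pair. By Markov's inequality, at least half of them are not rejected, except with probability $\alpha/2$. All but at most $s$ of these pairs are also separated by $\hat\pi$. Hence
$$
\hat\nu\ge\nu(\pi^*)/2-s.
$$
Together, the two displays give $\nu(\hat\pi)\le2\hat\nu+3s=\hat R$ with probability at least $1-\alpha$. Lemma 2(b) yields coverage.

If all runs are within distance $k$ of $\pi^0$, then $\hat r\le2k$. Also, at most $k$ pairs in a disjoint family separated by $\hat\pi$ lie within true groups. Thus $\hat\nu\le\nu_0+k$, which gives the bound on $\hat R$. $\square$

**Proof of Theorem 6.** For coverage, only (5) needs a new proof. It is trivial if $\tau$ is the identity. Any other involution $\tau\in\Gamma$ divides the unordered pairs of units into orbits of size one or two. Since $N\ge3$, there is at least one orbit of size two.

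Index the coordinates of $x$ by the orbits of size two. Obtain $z^x$ by exchanging the two edge indicators in each orbit whose coordinate is $-1$. These indicators are independent and identically distributed, so $Z^x\overset d=Z$. Also $z^{-x}=\tau z^x$.

Generate the thinned graph by setting each indicator to zero independently with probability $m^{-1/2}$. Let $D$ be the set of size-two orbits in which both indicators are selected for deletion. Each such orbit belongs to $D$ independently with probability $1/m$. Given $D$, the law of the output does not depend on the coordinates of $x$ in $D$. The thinning law is permutation invariant, so (1) gives $\mu_{-x}=\tau\mu_x$. Lemma 1 now yields (5).

For the second claim, the thinned graph is a block model with matrix $(1-m^{-1/2})Q$. Its value of $J$ is $(1-m^{-1/2})J>1$. Each run therefore returns $\pi^0$ with probability tending to one. All $G$ groups have at least two units with probability tending to one. The union bound over the $M+1$ runs completes the proof. $\square$

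**Proof of Theorem 7.** We use two published results for model (3) with $p$ periods and fixed $G$.

* *Chen and Yang (2021, Theorem 2.1 with its constants $\beta$ and $\delta$ taken small; see also Corollary 2.2).* Fix $\varepsilon'>0$ and let the group sizes be $(1+o(1))N/G$. The semidefinite relaxation recovers $\pi^0$ with probability tending to one, uniformly over $p$ and over group effects with $\Delta^2\ge(1+\varepsilon')\bar\Delta^2(p)$.
* *Löffler, Zhang and Zhou (2021, Theorem 2.1).* Let the group shares be bounded away from zero, $p=O(N)$ and $\Delta\to\infty$. Their spectral algorithm misclassifies at most $N\exp\{-(1-O(\Delta^{-0.1}))\Delta^2/8\}$ units, except with probability $e^{-\Delta}+o(1)$, uniformly over the group effects.

If the solution of the relaxation is not a partition, let $\mathcal A$ return a single group.

Given $S$, the retained data follow (3) with $p=|S|$ and some separation $\Delta_S$. For each pair of groups, the retained share of $\|\theta_g-\theta_h\|^2$ has mean $1-1/m$. Its variance is at most the ratio in (4). By Chebyshev's inequality, for every $\kappa<1-1/m$,
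$$
P(\Delta_S^2\ge\kappa\Delta^2)\to1.
$$
Since $m>1+1/\varepsilon$, we can fix such a $\kappa$ with $\kappa(1+\varepsilon)>1$. Then also $\kappa>1-\varepsilon$.

For part 1, $\bar\Delta^2(p)$ increases in $p$. Hence $\Delta_S^2\ge\kappa(1+\varepsilon)\bar\Delta^2(|S|)$ with probability tending to one. The first cited result gives $\eta\to0$ for $k=0$, and Theorem 2 applies.

For part 2, fix $\kappa'\in(1-\varepsilon,\kappa)$ and let $k=\lfloor N\exp(-\kappa'\Delta^2/8)\rfloor$. The second cited result gives $\eta\to0$. Since $k=o(N)$, the condition on group sizes in Theorem 2 holds for large $N$. Since $\Delta\to\infty$, eventually $8mk\le N\exp\{-(1-\varepsilon)\Delta^2/8\}$.

For part 3, let $n=N\Phi(-\Delta/2)$. Given the data, the memberships are independent. Let $q_i$ be the posterior probability of the less likely group of unit $i$. The $q_i$ are independent with mean $\Phi(-\Delta/2)$, the Bayes error.

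Given the data, the number of errors of any estimated labeling stochastically dominates a sum of independent Bernoulli$(q_i)$ variables. Unconditionally, that sum is binomial with mean $n$. By Chebyshev's inequality, the labeling makes at most $n/2$ errors with probability at most $4/n$.

Let $\tilde\pi$ be an element of the confidence set with at most two groups, or the one-group partition if there is no such element. It has two labelings, so $P(d(\tilde\pi,\pi^0)\le n/2)\le8/n$. If the set covers $\pi^0$ and has diameter at most $n/2$, then $d(\tilde\pi,\pi^0)\le n/2$. The diameter is therefore at most $n/2$ with probability at most $\alpha+8/n$. $\square$

### A.3 Supporting lemmas

**Lemma 1.** *Let $(\mathcal O,d)$ be a finite pseudometric space with an isometric involution $\tau$. Let $T\ge1$ and $m=2^\ell$ with $\ell\ge1$. For $x\in\{-1,1\}^T$ and $D\subseteq\{1,\dots,T\}$, let $\mu_{x,D}$ be a probability on $\mathcal O$ that does not depend on $(x_t)_{t\in D}$. Let $\mu_x$ be its average over a random $D$ that contains each coordinate independently with probability $1/m$. Suppose that $\mu_{-x}$ is the image $\tau\mu_x$ of $\mu_x$ under $\tau$.*

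*Let $B$ be the set of $x$ for which there are $c\in\mathcal O$ and $r\ge0$ with*
$$
\mu_x\{o:d(o,c)>r\}\le\delta\qquad\text{and}\qquad d(c,\tau c)>2mr.\tag{7}
$$
*Then $2^{-T}|B|\le2(2\delta)^{1/(m-1)}$.*

**Proof.** Write $a=2^{-T}|B|$ and assume $a>0$. If $(c,r)$ satisfies (7) for $x$, then $(\tau c,r)$ satisfies it for $-x$. So $B=-B$. Since $x\ne-x$, we can choose a solution $(c_x,r_x)$ of (7) for every $x\in B$ such that $c_{-x}=\tau c_x$ and $r_{-x}=r_x$.

Define a graph on $B$ by calling $x$ and $y$ adjacent if
$$
d(c_x,c_y)\le r_x+r_y.
$$
Every point is adjacent to itself.

*Step 1: No $x\in B$ is joined to $-x$ by a path of at most $m$ edges.* Suppose that $x=x^0,x^1,\dots,x^m=-x$ is such a path, with repetitions allowed. Write $(c_j,r_j)$ for the pair chosen at $x^j$, and let $j$ maximize $r_j$. Since $c_m=\tau c_0$ and $\tau$ is an isometry,
$$
d(c_j,\tau c_j)\le d(c_j,c_m)+d(\tau c_0,\tau c_j)\le\sum_{i=1}^md(c_{i-1},c_i)\le2mr_j.
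$$
This contradicts (7).

*Step 2: A recursion.* For $j=0,\dots,\ell$, define a law $Q_j$ on pairs $(X,Y)$ as follows. Draw $X$ uniformly. Independently, draw a set $D$ that contains each coordinate independently with probability $2^{-j}$. Obtain $Y$ from $X$ by changing the signs in $D$. This law is symmetric in $X$ and $Y$.

Let $F_j$ be the set of pairs in $B\times B$ that are not joined by a path of at most $2^{\ell-j}$ edges, and let $\lambda_j=Q_j(F_j)$. Under $Q_0$ we have $Y=-X$, so Step 1 gives $\lambda_0=a$. We claim that
$$
\lambda_j^2\le2\lambda_{j+1}\qquad(0\le j<\ell).\tag{8}
$$

Draw $(X,Y)$ from $Q_j$. Let $W$ agree with $X$ outside $D$ and have fresh independent uniform signs in $D$. Both $(X,W)$ and $(W,Y)$ have law $Q_{j+1}$.

Let $\mathcal F$ be generated by $D$ and $(X_t)_{t\notin D}$, and let $f=P((X,Y)\in F_j\mid\mathcal F)$. Given $\mathcal F$, the vector $W$ is independent of $(X,Y)$ and has the same law as $X$. Therefore
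$$
P(W\in B\mid\mathcal F)=P(X\in B\mid\mathcal F)\ge f,
$$
and
$$
P\big((X,Y)\in F_j,\ W\in B\big)\ge\mathbb Ef^2\ge\lambda_j^2.
$$
On the event on the left, at least one of $(X,W)$ and $(W,Y)$ lies in $F_{j+1}$. Otherwise, two paths of at most $2^{\ell-j-1}$ edges would join $X$ to $Y$ through $W$. The union bound gives (8).

Rewriting (8) as $(\lambda_j/2)^2\le\lambda_{j+1}/2$ and iterating yields
$$
(a/2)^m\le\lambda_\ell/2.
$$

*Step 3: A bound on $\lambda_\ell$.* Draw $(X,Y)$ from $Q_\ell$, and then draw $O$ from $\mu_{X,D}=\mu_{Y,D}$. The set $D$ is independent of $X$. It is also independent of $Y$, because $Y$ is uniform given $D$. Hence $O$ has law $\mu_X$ given $X$, and law $\mu_Y$ given $Y$.

If $(X,Y)\in F_\ell$, the two points lie in $B$ and are not adjacent. By the triangle inequality, either $d(O,c_X)>r_X$ or $d(O,c_Y)>r_Y$. By (7), it follows that $\lambda_\ell\le2\delta a$.

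Steps 2 and 3 give $(a/2)^m\le\delta a$, that is, $(a/2)^{m-1}\le2\delta$. $\square$

**Lemma 2.** *Let $R\ge0$ be an integer, and let every group of $\pi$ have at least $2R+2$ units.*

*(a) If $d(\pi,\gamma\pi)\le2R$ for all $\gamma\in\Gamma$, then $\nu(\pi)\le R$.*

*(b) If $\nu(\pi)\le R$, $\pi$ has exactly $G$ groups and $\pi^0$ has at most $G$ groups, then $d(\pi,\pi^0)\le R$.*

**Proof.** (a) Suppose that there are $R+1$ disjoint split pairs, and let $\gamma\in\Gamma$ swap the two units of each pair. A group $A$ of $\pi$ contains at most one unit of each pair. The set $A\cap\gamma A$ consists of its unswapped units, so $|A\cap\gamma A|\ge|A|/2$. No group of $\gamma\pi$ therefore meets $A$ in more than $|A\cap\gamma A|$ units.

If $\pi$ and $\gamma\pi$ agree on a set $U$, then each $U\cap A$ lies in one group of $\gamma\pi$. Hence
$$
|U|\le\sum_A|A\cap\gamma A|=N-2(R+1).
$$
This gives $d(\pi,\gamma\pi)\ge2R+2$, a contradiction.

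(b) Remove the at most $2R$ units of a largest family of disjoint split pairs. The remaining units of each true group lie in a single group of $\pi$. Each of the $G$ groups of $\pi$ retains some unit. As there are at most $G$ true groups, there are exactly $G$. We can number the true groups $H_1,\dots,H_G$ and the groups $A_1,\dots,A_G$ of $\pi$ so that $H_g$ and $A_g$ have the same remaining units.

Let $e_g=|H_g\setminus A_g|$. All units counted here were removed, so $\sum_ge_g\le2R$. Consequently,
$$
|H_g\cap A_g|\ge|A_g|-\sum_{h\ne g}e_h\ge e_g+2.
$$
Each unit in $H_g\setminus A_g$ can thus be paired with a distinct unit in $H_g\cap A_g$. These are disjoint split pairs. It follows that $d(\pi,\pi^0)\le\sum_ge_g\le\nu(\pi)\le R$. $\square$

**Lemma 3.** *Suppose that periods are independent and that $b=2(4\delta)^{1/(m-1)}\in(0,1)$. There is a nonrandom partition $\pi^*$ such that, with probability at least $1-2\sqrt b$, every $\delta$-supported $(c,r)$ satisfies $d(c,\pi^*)\le2mr$.*

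**Proof.** Let $Z'$ be an independent copy of $Z$. Consider the output $(\mathcal A(Z_S),\mathcal A(Z'_S))$, computed with a common $S$ and independent randomization. Give pairs of partitions the maximum of the two distances, and let $\tau$ exchange the two components.

Repeat the proof of (5) with $2\delta$ in place of $\delta$, where $x_t=-1$ now means that $Z_t$ and $Z_t'$ are exchanged. If $(c,r)$ is $\delta$-supported for $Z$ and $(c',r')$ is $\delta$-supported for $Z'$, then $((c,c'),\max(r,r'))$ is $2\delta$-supported for the pair. The distance from $(c,c')$ to $\tau(c,c')$ is $d(c,c')$. Hence the event $E$ that such supported pairs exist with
$$
d(c,c')>2m\max(r,r')
$$
has probability at most $b$.

Let $\rho(Z)$ be the smallest radius of any $\delta$-supported pair. It is an integer. Let $r^*$ be the smallest integer with $P(\rho(Z)\le r^*)\ge\sqrt b$. By Fubini's theorem, there is a panel $z'$ with $\rho(z')\le r^*$ and $P((Z,z')\in E)\le\sqrt b$. Choose $\pi^*$ so that $(\pi^*,\rho(z'))$ is $\delta$-supported for $z'$.

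With probability at least $1-2\sqrt b$, we have both $(Z,z')\notin E$ and $\rho(Z)\ge r^*$. On this event, every $\delta$-supported $(c,r)$ has $r\ge\rho(z')$, and therefore $d(c,\pi^*)\le2mr$. $\square$
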